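# Lower bounds for distribution-free concentration of the log-likelihood function of strongly mixing Bernoulli variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ren proved a distribution-free Bernstein inequality for the log-likelihood of independent Bernoulli variables. We determine how far independence can be relaxed to strong mixing. Consider all Bernoulli sequences, not necessarily stationary, with $\alpha(k)\le e^{-r(k)}$ for $k\ge10$, where $r(k)/k$ is positive and nondecreasing. The inequality holds throughout this class, with some variance factor, if and only if $\sum_k r(k)^{-1/2}<\infty$. We also find the order of the worst-case variance for every such rate. In particular, geometric mixing does not give the asymptotic equipartition property uniformly over the class. Finally, we construct a stationary process on 64 letters, $\rho$-mixing at rate $\exp(-ck^2/\log k)$, whose log-likelihood is not tight on the scale $\sqrt n$ under any centering.

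**Keywords:** Bernstein's inequality; Log-likelihood function; Bernoulli distribution; Strong mixing; Lower bound

## 1 Introduction

Tail bounds for log-likelihoods are used in source coding and in likelihood-based inference for binary data. Let $X_1,\dots,X_n$ be Bernoulli variables with joint probability function $P$, and let $L_n=P(X_1,\dots,X_n)$. The asymptotic equipartition property (AEP) is the statement that $n^{-1}(\log L_n-\mathbb E\log L_n)\to0$ in probability.

For independent variables, Zhao [10, 11] obtained exponential bounds that do not involve the parameters. Ren [9] found the optimal sub-gamma constants and deduced that, for all $\epsilon>0$,

$$\mathbb P\big(|\log L_n-\mathbb E\log L_n|\ge n\epsilon\big)\le2\exp\Big(-\frac{n\epsilon^2}{2(\gamma+\epsilon)}\Big)\tag{1}$$

with $\gamma=\gamma_0\approx0.439$. We ask how far the hypothesis of independence can be weakened if a larger $\gamma$ is allowed.

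Recall two standard measures of dependence (see [2]). The strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $x$, $A\in\sigma(X_i:i\le x)$ and $B\in\sigma(X_i:i\ge x+k)$. The coefficient $\rho(k)$ is the supremum of the correlations between square-integrable variables measurable for these two $\sigma$-fields. Always $\alpha(k)\le\rho(k)$.

For sums of bounded variables, $\sum\alpha(k)<\infty$ gives variance $O(n)$, and geometric mixing gives Bernstein's inequality up to logarithms [8]. Less is known for the log-likelihood. Ibragimov [7] proved a central limit theorem for stationary strongly mixing sources under an additional regularity condition on the conditional probabilities. Haydn [6], in the work closest to ours, removed that condition. He obtained linear variance and the central limit theorem for stationary sources under the stronger notion of $\beta$-mixing, at a sufficiently fast polynomial rate.

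We show that for $\alpha$- and $\rho$-mixing the answer is very different. Under $\alpha(k)\le e^{-r(k)}$ for $k\ge10$, with $r$ nondecreasing, the condition

$$\sum_{k\ge1}\frac1{\sqrt{r(k)}}<\infty\tag{2}$$

is sufficient for (1). Our main construction shows that it is also necessary when $r(k)/k$ is nondecreasing and stationarity is not required. Thus even $\rho(k)\le e^{-k^2}$ for $k\ge10$ is too weak.

Section 2 proves the upper bounds and Sect. 3 the matching lower bounds. Section 4 gives a stationary example, which shows that Ibragimov's regularity condition cannot simply be dropped. Section 5 compares the rates, and Sect. 6 concludes.

**Notation:** Logarithms are natural, and intervals are intervals of integers. A *rate* is a nondecreasing unbounded function $r:\{1,2,\dots\}\to(0,\infty)$. It is *regular* if $r(k)/k$ is nondecreasing. The class $\mathcal M_r$ consists of all finite Bernoulli sequences with $\alpha(k)\le e^{-r(k)}$ for $k\ge10$. Put

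$$S_r(x)=1+\sum_{k:\,r(k)\le x}r(k)^{-1/2}.$$

Positive constants $c,C$ may change from line to line. If $r$ is regular and $K$ is a positive integer, then $r(\lfloor k/K\rfloor)\le r(k)/K$ for $k\ge K$. Since $k\mapsto\lfloor k/K\rfloor$ is $K$-to-one,

$$S_r(Kx)\le C(K,r)\,S_r(x).\tag{3}$$

## 2 Bernstein's inequality

The upper bounds come from a doubling argument, as in [6]. The gaps grow with the scale, a device used for sums in [3, 8].

**Theorem 1** *Let $r$ be a rate and $(X_1,\dots,X_n)\in\mathcal M_r$.*

(i) *$\operatorname{Var}(\log L_n)\le Cn\,S_r(Cn)^2$, where $C$ is absolute.*

(ii) *If (2) holds, then (1) holds for all $\epsilon>0$, with $\gamma$ depending only on $r$.*

*Proof* For a law $P$ on a finite set and $X\sim P$, let $\Phi_P$ be the logarithm of the moment generating function of the centered variable $-\log P(X)+\mathbb E\log P(X)$. We use two claims, proved below.

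*Claim A.* There is an absolute $\kappa\ge1$ with the following property. Let $\ell\ge1$, and let $P,Q$ be laws on a set of at most $2^\ell$ points with $\|P-Q\|_\infty\le e^{-\kappa\ell}$. Then $|\Phi_P''-\Phi_Q''|\le1$ on $[-\frac12,\frac12]$. Moreover, $\Phi_P''$ is bounded there in terms of $\ell$ alone.

*Claim B.* Let $\xi,\xi'$ be finite binary random vectors, where $\xi'$ has at most $g$ coordinates and $g\ge1$. Let $D=-\log P(\xi'\mid\xi)$ and $\bar D=D-\mathbb ED$. Then $\operatorname{Var}D\le16g^2$, and

$$\mathbb E(e^{\lambda\bar D}\mid\xi)\le e^{|\lambda|g}\quad(|\lambda|\le1),\qquad \log\mathbb Ee^{\lambda\bar D}\le6\lambda^2g^2\quad(|\lambda|\le1/g).\tag{4}$$

For $j\ge0$ put $g_j=10+\#\{k:r(k)\le\kappa2^{j+1}\}$ and $\delta_j=2^{-j/2}g_j$. Then $r(g_j)>\kappa2^{j+1}$. Exchanging the order of summation gives

$$\sum_{j<m}\delta_j\le35+5\sqrt\kappa\sum_{k:\,r(k)\le\kappa2^m}r(k)^{-1/2}.\tag{5}$$

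Take a member of $\mathcal M_r$ of length at most $2^{j+1}$. Split it into its first $2^j$ variables, the next $g_j$, and the rest, shortening the parts if the sequence ends. Let $\xi'$ be the middle part and $\xi$ the pair of outer parts. Each outer part belongs to $\mathcal M_r$ and has length at most $2^j$.

Let $P_0$ be the law of $\xi$. By mixing, $P_0$ is within $e^{-\kappa2^{j+1}}$ of the product of its two marginals at every point, so Claim A applies to these two laws. The negative log-likelihood of the whole sequence is $-\log P_0(\xi)+D$.

(i) Let $\sigma_j^2$ be the supremum of the variance of the log-likelihood over members of $\mathcal M_r$ of length at most $2^j$. The claims give $\sigma_0\le4$ and

$$\sigma_{j+1}\le(2\sigma_j^2+1)^{1/2}+4g_j\le\sqrt2\,\sigma_j+5g_j.$$

Hence $2^{-m/2}\sigma_m\le4+5\sum_{j<m}\delta_j$. Choose $n\le2^m<2n$ and apply (5).

(ii) Let $v_j$ be the least constant such that $\Phi(\lambda)\le v_j2^j\lambda^2$ for $|\lambda|\le\frac12$ and all members of $\mathcal M_r$ of length at most $2^j$. By Claim A, $v_j<\infty$ and

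$$\Phi_{P_0}(\lambda)\le(2^{j+1}v_j+\tfrac12)\lambda^2\qquad(|\lambda|\le\tfrac12).$$

By (2) and (5), $\sum\delta_j<\infty$. Let $j$ be so large that $\delta_j\le\frac12$, and let $\Phi$ correspond to the whole sequence. If $2^{-j/2}\le|\lambda|\le\frac12$, the first bound in (4) gives

$$\Phi(\lambda)\le\Phi_{P_0}(\lambda)+|\lambda|g_j\le\Phi_{P_0}(\lambda)+2^j\delta_j\lambda^2.$$

If $|\lambda|<2^{-j/2}$, then $|\lambda|/\delta_j\le1/g_j$ and $|\lambda|/(1-\delta_j)\le\frac1{10}$. Hölder's inequality and the second bound in (4) give

$$\Phi(\lambda)\le(1-\delta_j)\,\Phi_{P_0}\Big(\frac\lambda{1-\delta_j}\Big)+6\cdot2^j\delta_j\lambda^2.$$

Together these show that $v_{j+1}\le(1+2\delta_j)v_j+4\delta_j$, so $\sup_jv_j<\infty$.

For $\frac12\le|\lambda|\le1$, (4) with $\xi$ empty gives $\Phi(\lambda)\le2n\lambda^2$ for any sequence of length $n$. Thus, for some $\gamma=\gamma(r)$, we have $\Phi(\lambda)\le\gamma n\lambda^2/2$ on $[-1,1]$. Chernoff's bound with $|\lambda|=\epsilon/(\gamma+\epsilon)$ yields (1).

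We now prove Claim A. Put $M=2^\ell$ and, for $i=0,1,2$,

$$f_i(u)=u^{1-\lambda}(-\log u)^i,\qquad z_i=\sum_xf_i(P(x)).$$

Then $\Phi_P''(\lambda)=z_2/z_0-z_1^2/z_0^2$. For $|\lambda|\le\frac12$ we have $f_i(0)=0$ and $|f_i'(u)|\le Cu^{-2/3}$ on $(0,1]$, so $|f_i(u)-f_i(u')|\le C|u-u'|^{1/3}$. Also $0\le z_i\le CM$ and $z_0\ge\sum_xP(x)^{3/2}\ge M^{-1/2}$. Consequently

$$\Phi_P''\le CM^{3/2},\qquad|\Phi_P''-\Phi_Q''|\le CM^{9/2}\|P-Q\|_\infty^{1/3},$$

which proves the claim.

For Claim B, note that $D\ge0$ and $\mathbb E(e^D\mid\xi)\le2^g$. Jensen's inequality gives $\mathbb ED\le g$ and the first bound in (4). Hence $\mathbb Ee^{|\bar D|/g}\le2e$. The other two bounds follow from $z^2\le2e^{|z|}$ and from $e^{tz}-1-tz\le t^2e^{|z|}$ for $|t|\le1$. □

*Remark 1* The scale factor in (1) remains $1$, as in [9]. The proof works with any fixed initial lag in place of $10$, with constants depending on that lag.

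## 3 Lower bounds

The examples below satisfy the stronger $\rho$-mixing condition, and all their variables are $\mathrm{Ber}(1/2)$.

**Theorem 2** *Let $r$ be a regular rate. There is $c=c(r)>0$ such that, for all large $n$, there are $\mathrm{Ber}(1/2)$ variables $X_1,\dots,X_n$ with $\rho(k)\le e^{-r(k)}$ for $k\ge10$ and*

$$\operatorname{Var}(\log L_n)\ge cn\,S_r(n)^2.$$

**Theorem 3** *For every $\theta>0$ there is $\epsilon>0$ such that, for all large $n$, there are $\mathrm{Ber}(1/2)$ variables $X_1,\dots,X_n$ with $\rho(k)\le e^{-\theta k}$ for $k\ge10$ and*

$$\mathbb P\big(|\log L_n-\mathbb E\log L_n|\ge n\epsilon\big)=1.$$

The idea is to impose one parity check on each interval of a random family. Every check doubles the likelihood. The checks are designed so that they create almost no correlation across a gap.

A *bracket system* is a family $\mathcal J$ of intervals of even positive length such that any two are nested or disjoint and no two share an endpoint. For $J=[a,b]\in\mathcal J$ and $a\le x<b$, define

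$$d_J(x)=\min(x-a+1,\;b-x),\qquad h_J(x)=\#\{J'\in\mathcal J:\{x,x+1\}\subseteq J'\subseteq J\}.$$

**Proposition 1** *Let $W_1,\dots,W_N$ be independent and uniform on a finite set $\mathcal W$. Let $\mathcal J=\mathcal J(W)$ be a bracket system in $[1,N]$ such that each event $\{J\in\mathcal J\}$ is determined by $(W_i)_{i\in J}$. There are variables $Y_i\in\{0,1\}^4$ for which $\Xi_i=(W_i,Y_i)$ has the following properties.*

(a) *For an interval $I$, put $\mathcal J_I=\{J\in\mathcal J:J\subseteq I\}$. Given $W$, the law of $(Y_i)_{i\in I}$ is determined by $(I,\mathcal J_I)$ through a fixed rule that commutes with translations. The likelihood of $(\Xi_i)_{i\in I}$ is almost surely*

$$(16|\mathcal W|)^{-|I|}\,2^{|\mathcal J_I|}.$$

*In particular, each $\Xi_i$ is uniform.*

(b) *Let $g\ge1$ be an integer and $R\ge0$. Suppose that, for all $W$, $J\in\mathcal J$ and $x$,*

$$h_J(x)>g\quad\Longrightarrow\quad d_J(x)\ge4h_J(x)+3R.\tag{6}$$

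*Then, for every $x$, the maximal correlation between $(\Xi_i)_{i\le x}$ and $(\Xi_i)_{i>x+g}$ is at most $e^{-R}$.*

We first deduce the theorems. In both, take $\mathcal W=\{-1,1\}$ and $N=\lfloor n/5\rfloor$. List the five bits of each $\Xi_i$ in order, and append independent fair bits to reach length $n$. Then

$$\log L_n=(|\mathcal J|-n)\log2.\tag{7}$$

Put $\psi(h)=4h+3r(15h)$. We use systems that satisfy

$$d_J(x)\ge\psi(h_J(x))\qquad\text{whenever }h_J(x)\ge2.\tag{8}$$

This property passes to subfamilies, because $\psi$ is increasing. A lag of $k\ge10$ bits skips at least $g=\lfloor k/5\rfloor-1\ge1$ whole sites, and $k\le15g$. Hence (8) implies (6) with $R=r(k)$, and therefore $\rho(k)\le e^{-r(k)}$.

*Proof of Theorem 2* Constants in this proof may depend on $r$.

*The system.* For $j\ge0$ let $\ell_j$ be the least power of two that is at least $\psi(2^{j+2})$. Regularity gives $\psi(2h)\ge2\psi(h)$, so $e_j=\ell_{j+1}/(2\ell_j)-1$ is a nonnegative integer.

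Define words $A_j$ of length $\ell_j$, made of brackets and blanks. The word $A_0$ is a left bracket followed by $\ell_0-1$ blanks. Let $B_j$ be the mirror image of $A_j$, with left and right brackets exchanged, and set

$$A_{j+1}=A_j(A_jB_j)^{e_j}A_j,\qquad\text{so that}\qquad B_{j+1}=B_j(A_jB_j)^{e_j}B_j.\tag{9}$$

Let $m$ be maximal with $2\ell_m\le N$. Write as many copies of $A_mB_m$ as fit in $[1,N]$, followed by blanks. The copies cover $N'\ge N/2$ sites. Call them *$m$-pairs*, and call the parenthesized copies of $A_jB_j$ in (9) *$j$-pairs*. Let $\mathcal J^*$ be the family of intervals between matching brackets.

The *balance* of a word is its number of left brackets minus its number of right brackets. By induction, $A_j$ has balance $2^j$, and its prefixes have balances in $[0,2^j]$. In a $j$-pair, the $2^j$ unmatched brackets of $A_j$ are matched with their mirror images. Every member of $\mathcal J^*$ arises in this way from exactly one pair, so it has even length. Thus $\mathcal J^*$ is a bracket system.

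*Verification of (8).* Let $h=h_J(x)\ge2$. The shorter of $[a,x]$ and $[x+1,b]$ has length $d_J(x)$ and balance $\pm h$. If $h=2$, it contains two brackets of the same kind. Their positions are congruent modulo $\ell_0$, so $d_J(x)>\ell_0\ge\psi(2)$.

Otherwise choose $j$ with $2^{j+1}<h\le2^{j+2}$. Here $j<m$, because $h\le2^m$. The nonblank part of the word lies in a concatenation of blocks $A_j$ and $B_j$. A stretch of length at most $\ell_j$ meets at most two blocks, so its balance is at most $2^{j+1}$ in absolute value. Hence $d_J(x)>\ell_j\ge\psi(h)$.

*Counting long intervals.* At least half of the $2^j$ intervals arising from a $j$-pair have length at least $\ell_j$. This is clear for $j=0$. For $j\ge1$, those starting in the first copy of $A_{j-1}$ have length at least $2(\ell_j-\ell_{j-1})\ge\ell_j$.

Let $E=\{m\}\cup\{j<m:e_j\ge1\}$ and $b_j=2^j/\sqrt{\ell_j}$. For $j\in E$ there are at least $N'/(4\ell_j)$ $j$-pairs. For $j<m$ outside $E$ we have $b_{j+1}=\sqrt2\,b_j$. Therefore

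$$\sum_{J\in\mathcal J^*}\sqrt{|J|}\ge\frac{N'}8\sum_{j\in E}b_j\ge\frac{N'}{32}\sum_{j\le m}b_j.$$

Since $\ell_j\le Cr(2^{j+6})$, we have $b_j\ge c\sum_{2^{j+6}\le k<2^{j+7}}r(k)^{-1/2}$. Maximality of $m$ gives $n<C_1r(2^{m+7})$ for a constant integer $C_1$. Using (3), we obtain

$$\sum_{J\in\mathcal J^*}\sqrt{|J|}\ge cn\Big(1+\sum_{k<2^{m+7}}r(k)^{-1/2}\Big)\ge cn\,S_r(n/C_1)\ge c'n\,S_r(n).\tag{10}$$

*Selecting the checks.* Let $\mathcal J$ consist of those $J\in\mathcal J^*$ with $\sum_{i\in J}W_i>0$. By Khintchine's inequality,

$$\operatorname{Cov}\Big(|\mathcal J|,\sum_{i\le N}W_i\Big)=\sum_{J\in\mathcal J^*}\mathbb E\Big(\sum_{i\in J}W_i\Big)_+\ge c\sum_{J\in\mathcal J^*}\sqrt{|J|}.\tag{11}$$

The left side is at most $(N\operatorname{Var}|\mathcal J|)^{1/2}$. The theorem follows from (7) and (10). □

*Proof of Theorem 3* Take $r(k)=\theta k$, so that $\psi(h)=(4+45\theta)h$. Put $\Delta=\lceil8+90\theta\rceil$ and $t=\lfloor N/(2\Delta)\rfloor$, and consider the intervals

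$$[(t-u)\Delta+1,\;(t+u)\Delta],\qquad1\le u\le t.$$

If $h_J(x)=h\ge2$, then $d_J(x)\ge(h-1)\Delta\ge\psi(h)$, so (8) holds. All the intervals contain the site $t\Delta$. Select all of them if $W_{t\Delta}=1$, and none otherwise. By (7), $|\log L_n-\mathbb E\log L_n|=\frac t2\log2$ almost surely. □

*Proof of Proposition 1* Fix $W$ until the last step. Write $Y_i=(Z_i,U_i,V_{2i-1},V_{2i})$, with coordinates in $\mathbb F_2$. For an interval $J=[a,b]$, put $\hat J=[2a-1,2b]$.

*Step 1: linear patterns.* We construct functions $w_J:\mathbb Z\to\mathbb F_2$, supported on $\hat J$, with the following property.

(∗) If $K\subseteq\hat J$ is an interval and fewer than $|K|$ members $J'\subsetneq J$ have $\hat J'\cap K\ne\emptyset$, then $w_J|_K$ is not in the span of $\{w_{J'}|_K:J'\in\mathcal J,\ J'\subsetneq J\}$.

Proceed from shorter to longer intervals. Given $J$, put $y(t)=(w_{J'}(t))_{J'\subsetneq J}$. A *relation at $t$* is a set $T\subseteq\hat J$ with $\max T=t$ and $\sum_{t'\in T}y(t')=0$.

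Go through $t\in\hat J$ in increasing order. If there is no relation at $t$, set $w_J(t)=0$. Otherwise choose one with the largest minimum, breaking ties lexicographically, and define $w_J(t)$ so that $\sum_{t'\in T}w_J(t')=1$.

Under the hypothesis of (∗), the vectors $y(t)$, $t\in K$, lie in a space of dimension less than $|K|$. So $K$ contains a relation at some $t$, and the relation chosen at that $t$ also lies in $K$. Over this set every $w_{J'}$ sums to $0$, while $w_J$ sums to $1$. This proves (∗).

*Step 2: the law.* For $J=[a,b]$ of length $2s$, put

$$\chi_J=(-1)^{q_J},\qquad q_J=Z_a+Z_b+\sum_{t\in\hat J}w_J(t)V_t+\sum_{i=a}^{a+s-1}U_iU_{i+s}.$$

Give $Y$ the density $\prod_{J\in\mathcal J}(1+\chi_J)$ with respect to the uniform law. The bits $Z_a$ and $Z_b$ occur only in the factor of $J$, and averaging over either one replaces that factor by $1$. Thus the product is a probability density, and its marginal on an interval $I$ is $\prod_{J\in\mathcal J_I}(1+\chi_J)$. This equals $2^{|\mathcal J_I|}$ on its support. Since $\chi_J$ is built only from the members of $\mathcal J$ inside $J$, part (a) follows.

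*Step 3: expansion of a covariance.* Let $G=[x+1,x+g]$. Let $f$ and $f'$ be functions of the sites before and after $G$, respectively. The members of $\mathcal J$ with one endpoint on each side of $G$ form a chain $J_1\subset\dots\subset J_p$.

Let $\nu$ be the product of the law before $G$, the uniform law on $G$, and the law after $G$. Averaging over $Z_i$, $i\in G$, removes every factor with an endpoint in $G$. Hence

$$\operatorname{Cov}(f,f')=\sum_{\emptyset\ne\mathcal S\subseteq[1,p]}\mathbb E_\nu(ff'\chi_{\mathcal S}),\qquad\chi_{\mathcal S}=\prod_{v\in\mathcal S}\chi_{J_v}.\tag{12}$$

Fix $\mathcal S$, and put $u=\max\mathcal S$ and $J=J_u$. Note that $u\le h_J(x)$.

*Step 4: terms with $h_J(x)\le g$ vanish.* A member $J'\subsetneq J$ that meets $G$ either contains $\{x,x+1\}$ or starts in $G$. There are at most $(g-1)+g<|\hat G|$ such members. By (∗), $\sum_{v\in\mathcal S}w_{J_v}(t)=1$ for some $t\in\hat G$. Averaging over $V_t$ shows that the term is zero.

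*Step 5: the other terms are small.* Write

$$\chi_{\mathcal S}=\varphi\,\varphi'\,(-1)^{U_-^{\mathsf T}MU_+},\qquad U_-=(U_i)_{i\le x},\quad U_+=(U_i)_{i>x},$$

where $\varphi$ and $\varphi'$ are signs depending on the sites $i\le x$ and $i>x$, respectively. Let $|J|=2s$. Exactly $d_J(x)$ of the products $U_iU_{i+s}$ in $q_J$ have $i\le x<i+s$. The other intervals indexed by $\mathcal S$ are shorter than $J$, so in each such row $i$ of $M$ the last nonzero entry is in column $i+s$. Therefore $\operatorname{rank}M\ge d_J(x)$ over $\mathbb F_2$.

By Step 2, $U_-$ and $U_+$ are independent and uniform under $\nu$. Put $F=\mathbb E_\nu(f\varphi\mid U_-)$ and $F'=\mathbb E_\nu(f'\varphi'\mid U_+)$. The term in (12) equals $\mathbb E[F'(U_+)\hat F(MU_+)]$, where $\hat F$ is the Walsh transform of $F$. The vector $MU_+$ is uniform on $2^{\operatorname{rank}M}$ points. The Cauchy–Schwarz inequality and Parseval's identity give

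$$|\mathbb E_\nu(ff'\chi_{\mathcal S})|\le2^{-d_J(x)/2}\|f\|_2\|f'\|_2.$$

If $h_J(x)>g$, then $d_J(x)\ge4u+3R$ by (6). There are $2^{u-1}$ sets with maximum $u$, so

$$|\operatorname{Cov}(f,f')|\le\sum_{u\ge1}2^{u-1}2^{-2u-3R/2}\|f\|_2\|f'\|_2\le e^{-R}\|f\|_2\|f'\|_2.\tag{13}$$

*Step 6: removing the conditioning.* Now let $f$ and $f'$ be centered functions of $(\Xi_i)_{i\le x}$ and $(\Xi_i)_{i>x+g}$. By (a) and the hypothesis on $\mathcal J(W)$, the variables $\mathbb E(f\mid W)$ and $\mathbb E(f'\mid W)$ depend on disjoint sets of the $W_i$. They are therefore independent, and $\operatorname{Cov}(f,f')=\mathbb E\operatorname{Cov}(f,f'\mid W)$. Part (b) follows from (13) and the Cauchy–Schwarz inequality. □

*Remark 2* The Fourier estimate in Step 5 is Lindsey's lemma, familiar from the inner-product extractor of Chor and Goldreich [5]. That strong global constraints can coexist with mixing is known from the bilaterally deterministic processes of Bradley [1] and of Burton, Denker and Smorodinsky [4]. Proposition 1 provides the quantitative control needed for a prescribed mixing rate.

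## 4 Extension to stationary processes

Taking the brackets from a random walk makes the construction stationary, at the cost of a logarithm in the rate.

**Theorem 4** *There is a strictly stationary process with values in $\{0,1\}^6$ and uniform one-site marginals such that $\rho(k)\le\exp(-ck^2/\log k)$ for all large $k$, and the likelihood $L_n$ of $n$ consecutive letters has the following properties.*

(i) *$\operatorname{Var}(\log L_n)\ge cn(\log n)^2$ for all large $n$.*

(ii) *For no constants $a_n$ is $(\log L_n-a_n)/\sqrt n$ tight, even along a subsequence.*

*Proof* Let $W_i=(\eta_i,\zeta_i)$, $i\in\mathbb Z$, be independent and uniform on $\{-1,1\}^2$. Call $J=[a,b]$ an *excursion* if $\eta_a+\dots+\eta_x$ is positive for $a\le x<b$ and zero for $x=b$. The excursions form a bracket system. Call an excursion *tame* if

$$\eta_a+\dots+\eta_x\le K\sqrt{d_J(x)\log(2d_J(x))}\qquad(a\le x<b),\tag{14}$$

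where $K\ge1$ is chosen below. Let $\mathcal J$ consist of the tame excursions with $\sum_{i\in J}\zeta_i>0$. By Proposition 1(a), the resulting laws on finite intervals are consistent and translation invariant. They define a stationary process.

The number $h=h_J(x)$ is at most the left side of (14). For $h\ge2$ this gives $d_J(x)\ge h^2/(3K^2\log h)$. Thus (6) holds with $R=cg^2/\log g$ for all large $g$, which proves the mixing bound.

Next we show that, for a suitable $K$,

$$\mathbb P([1,2m]\text{ is a tame excursion})\ge cm^{-3/2}\qquad(m\ge1).\tag{15}$$

The probability that $[1,2m]$ is an excursion is $\frac1m\binom{2m-2}{m-1}4^{-m}\ge cm^{-3/2}$. Let $H_x=\eta_1+\dots+\eta_x$. For $1\le h\le x\le m$, the ballot theorem gives

$$\mathbb P(\text{excursion},\,H_x=h)=\frac hx\,\mathbb P(H_x=h)\,\frac h{2m-x}\,\mathbb P(H_{2m-x}=h)\le Cxm^{-3/2}\,\mathbb P(H_x=h).$$

By Hoeffding's inequality and time reversal, the conditional probability that the excursion violates (14) is at most $C\sum_{x\ge1}x(2x)^{-K^2/2}$. This is below $\frac12$ for large $K$, proving (15).

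Let $F_n=|\mathcal J_{[1,n]}|$, so that $\log L_n=(F_n-6n)\log2$. As in (11),

$$\operatorname{Cov}\Big(F_n,\sum_{i\le n}\zeta_i\Big)\ge c\sum_{m\le n/4}n\,m^{-3/2}m^{1/2}\ge c'n\log n.$$

This proves (i).

For (ii), obtain $\zeta'$ by changing each $-1$ among $\zeta_1,\dots,\zeta_n$ to $+1$, independently with probability $n^{-1/2}$. Let $F_n'$ be the count computed from $(\eta,\zeta')$. The density of the law of $\zeta'$ with respect to that of $\zeta$ has second moment $(1+1/n)^n\le e$. Hence

$$\mathbb P(F_n'\in A)\le\big(e\,\mathbb P(F_n\in A)\big)^{1/2}$$

for every set $A$. If $(F_n-a_n)/\sqrt n$ were tight along a subsequence, the same would be true of $(F_n'-a_n)/\sqrt n$, and so of $(F_n'-F_n)/\sqrt n$.

Fix $M\ge2$. Let $T_n$ count the intervals of length at most $2M$ that are counted by $F_n'$ but not by $F_n$. Selection is monotone in $\zeta$, so $F_n'-F_n\ge T_n$. A tame excursion of length $2m\le2M$ is counted by $T_n$ whenever its $\zeta$-sum is zero and one of its signs is changed. For large $n$ this has probability at least $c\sqrt{m/n}$. By (15),

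$$\mathbb ET_n\ge c\sqrt n\log M$$

for large $n$, with $c$ independent of $M$.

The variable $T_n$ is a sum of indicators, each independent of all but at most $C(M)$ of the others. Thus $\operatorname{Var}T_n\le C(M)\,\mathbb ET_n$, and $T_n/\mathbb ET_n\to1$ in probability. Since $M$ is arbitrary, $(F_n'-F_n)/\sqrt n\to\infty$ in probability. This contradicts tightness. □

*Remark 3* The central limit theorem of [6, 7], with its $\sqrt n$ normalization, therefore fails for a stationary finite-alphabet source with $\rho(k)=O(e^{-k^s})$ for every $s<2$. The exponent $2$ cannot be increased in Theorem 4. If $\alpha(k)=O(e^{-k^s})$ for some $s>2$, write the letters in binary and apply Theorem 1 with Remark 1 to get $\operatorname{Var}(\log L_n)=O(n)$.

## 5 Comparison of rates

**Corollary 1** *Let $r$ be a regular rate.*

(i) *The supremum of $\operatorname{Var}(\log L_n)$ over members of $\mathcal M_r$ of length $n$ has order $nS_r(n)^2$ as $n\to\infty$.*

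(ii) *Inequality (1) holds throughout $\mathcal M_r$ for some $\gamma$ if and only if (2) holds.*

(iii) *The AEP holds uniformly over $\mathcal M_r$ if and only if $r(k)/k\to\infty$.*

*The same statements hold if $\alpha$ is replaced by $\rho$ in the definition of $\mathcal M_r$.*

*Proof* Part (i) follows from Theorems 1 and 2 and (3). Integrating (1) gives variance $O(n)$, so (ii) follows from (i) and Theorem 1(ii).

If $r(k)\ge Kk$ for all large $k$, then $S_r(n)\le C(K,r)+2\sqrt n/K$. Hence $r(k)/k\to\infty$ gives variance $o(n^2)$ uniformly, and Chebyshev's inequality gives the AEP. If $r(k)/k$ is bounded, Theorem 3 applies.

The last assertion holds because the upper bounds use only $\alpha$, while the examples satisfy the bound on $\rho$. □

The table lists some cases, with $\theta>0$ arbitrary. In each of them the ordinary sum $\sum X_i$ has variance $O(n)$.

| Rate $r(k)$ | Order of the worst-case $\operatorname{Var}(\log L_n)$ | Inequality (1) for some $\gamma$ |
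|---|---|---|
| $\theta k$ | $n^2$ | fails |
| $\theta k^s$, $1<s<2$ | $n^{2/s}$ | fails |
| $\theta k^2$ | $n(\log n)^2$ | fails |
| $\theta k^2\log^2(k+1)$ | $n(\log\log n)^2$ | fails |
| $\theta k^2\log^b(k+1)$, $b>2$ | $n$ | holds |

## 6 Conclusion

For regular rates and sequences that need not be stationary, condition (2) marks exactly how far Ren's Bernstein inequality extends under $\alpha$- or $\rho$-mixing. When (2) fails, the worst-case variance is superlinear, so no choice of variance factor or scale factor restores the inequality.

Three questions remain open. The necessity of (2) is proved only for regular rates. The stationary example misses the critical rate $e^{-ck^2}$ by a logarithm in the exponent, and we do not know whether (2) is necessary within the stationary class. Finally, the best variance factor for a given rate is not determined.
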